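# A Short Convergence Proof for the Proximal Newton Method with Global and Local Inexact Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Necoara, and Tran-Dinh proved that a proximal Newton method converges when function values, gradients, Hessians, and subproblem solutions are all inexact. We give a short proof of their global convergence theorem at full strength, with a smaller constant, from two substitutions in one inequality. We also replace their local analysis by a single estimate, which follows from one integral and the monotonicity of the subdifferential. It recovers their full-step recursion and improves their damped-step recursion. Neither proof uses proximal operators or auxiliary properties of the oracles. Finally, we derive explicit local iteration counts and show that two of the original counts need correction.

**Keywords:** composite convex minimization · inexact oracles · proximal Newton method · self-concordance

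## 1 Introduction

The subject of this note is the composite convex program

$$F^\star=\min_{x\in\mathbb R^p}\big\{F(x):=f(x)+R(x)\big\},\tag{1}$$

where $f,R:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ are proper, closed, and convex, and $F^\star$ is finite. Sun, Necoara, and Tran-Dinh [7] solve (1) by an inexact proximal Newton algorithm (iPNA) that sees $f$ only through an inexact second-order oracle. Their main theorem [7, Theorem 1] gives global convergence without assuming that $f$ is smooth. For self-concordant $f$, they supplement it with local rates [7, Theorems 3 and 4].

**Why another proof?** In [7], the global bound on the optimality residual takes several stages. A tilted copy of $f$ is minimized along an auxiliary step. This gives an implicit inequality for the gradient error, which is relaxed to a quadratic inequality, solved, and estimated again. The local analysis uses scaled proximal operators, a lemma comparing several norms, a six-term splitting of the error, and a monotonicity lemma for the resulting bound. All of these steps can be avoided.

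**Related work:** The oracles of [7] are second-order analogues of the oracle of Devolder, Glineur, and Nesterov [1]. The descent argument for damped Newton steps is classical [4]. Tran-Dinh, Kyrillidis, and Cevher [8, 9] extended it to (1), and Li, Andersen, and Vandenberghe [2] allowed inexact subproblem solutions. Parts (a) and (b) of Theorem 1 use this same argument, as does [7]. Apart from [7], the local results closest to ours are those of [2] and of Liu, Hsieh, Lee, and Sun [3]. They concern full steps with exact gradients, and [3] allows inexact Hessians.

We borrow two further ideas. The first is the textbook proof that a convex function bounded on a ball is Lipschitz on a smaller ball [5, Theorem 10.4]. The second is that a monotonicity inequality confines a point to a ball, which is the geometric form of firm nonexpansiveness [6]. Tseng and Yun [10] complete a square in a similar way to compare the proximal directions of two metrics at one point.

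**Our approach and contribution:** We work directly with the subgradient of $R$ that the stopping test of the subproblem supplies.

- (a) We prove all of [7, Theorem 1] and its adaptive version [7, Theorem 2]. The residual bound comes from testing the oracle at one point near the subproblem solution.
- (b) We prove the local recursions of [7, Theorems 3 and 4], with equal or better constants. One number $\kappa$ controls the Hessian error, the Taylor remainder, and the change of metric.
- (c) We deduce explicit local iteration counts. Of the six counts in [7], we recover three as stated. Two are false as stated, and we give counterexamples and corrected versions. We recover the sixth only for $\varepsilon\le 1/125$, whereas [7] states it for $\varepsilon<1/20$.

The global proof uses only elementary convexity. The local proof also uses the standard Hessian bound (3).

**Paper organization:** Section 2 fixes the notation and defines the oracles. Section 3 proves global and local convergence and compares the results with [7]. The appendix contains the arithmetic for the local iteration counts.

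## 2 Global and Local Inexact Oracles

### 2.1 Notation

Given a symmetric positive definite matrix $H(x)$, write

$$|u|_x:=\langle H(x)u,u\rangle^{1/2},\qquad |v|_x^*:=\langle H(x)^{-1}v,v\rangle^{1/2}.$$

The functions $\omega(t):=t-\ln(1+t)$ on $[0,\infty)$ and $\omega_*(\tau):=-\tau-\ln(1-\tau)$ on $[0,1)$ are nonnegative and increasing. Direct substitution and the series $\omega_*(\tau)=\sum_{j\ge2}\tau^j/j$ give

$$t\tau-\omega_*(\tau)=\omega(t)\ \text{ for }\tau=\tfrac{t}{1+t},\qquad\quad \omega_*(\tau)\le\tau^2\ \text{ for }0\le\tau\le\tfrac12.\tag{2}$$

### 2.2 Self-concordant functions

A closed convex function $f$ of class $C^3$ on its open domain is *(standard) self-concordant* if $|D^3f(x)[u,u,u]|\le2\langle\nabla^2f(x)u,u\rangle^{3/2}$ for all $x\in\operatorname{dom}f$ and all $u$. We need one fact about such functions [4, Theorems 4.1.5 and 4.1.6]. If $r:=\langle\nabla^2f(x)u,u\rangle^{1/2}<1$, then $x+u\in\operatorname{dom}f$ and

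$$(1-r)^2\,\nabla^2f(x)\preceq\nabla^2f(x+u)\preceq(1-r)^{-2}\,\nabla^2f(x).\tag{3}$$

### 2.3 The two oracles

Both definitions are from [7]. Throughout, $a:=1+\delta_0$.

**Definition 1 (Global oracle).** Let $\delta_0\in[0,1]$ and $\delta_1\ge0$. A triple $(\tilde f,g,H)$ is a $(\delta_0,\delta_1)$-*global inexact oracle* of $f$ if the following holds at each $x\in\operatorname{dom}f$. The matrix $H(x)$ is positive definite, and whenever $a|u|_x<1$ we have $x+u\in\operatorname{dom}f$ and

$$\omega\big((1-\delta_0)|u|_x\big)\le f(x+u)-\tilde f(x)-\langle g(x),u\rangle\le\omega_*\big(a|u|_x\big)+\delta_1.\tag{4}$$

**Definition 2 (Local oracle).** Let $f$ be twice differentiable, $\mathcal X\subset\operatorname{dom}f$, $\delta_0,\delta_3\in[0,1)$, and $\delta_1,\delta_2\ge0$. The triple is a *local inexact oracle* on $\mathcal X$ if, at each $x\in\mathcal X$, it meets the requirements of Definition 1 and

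$$|g(x)-\nabla f(x)|_x^*\le\delta_2,\qquad(1-\delta_3)^2\,\nabla^2f(x)\preceq H(x)\preceq(1+\delta_3)^2\,\nabla^2f(x).\tag{5}$$

## 3 Convergence of the Inexact Proximal Newton Method

### 3.1 The scheme

Fix $\delta_4\in[0,1)$ and $x^0\in\operatorname{dom}F$. At iteration $k$, iPNA computes an approximate minimizer $d^k$ of

$$d\mapsto\langle g(x^k),d\rangle+\tfrac12|d|_{x^k}^2+R(x^k+d).$$

Put $z^k:=x^k+d^k$ and $\lambda_k:=|d^k|_{x^k}$. The stopping test requires vectors $v^k$ and $\nu^k$ with

$$v^k\in\partial R(z^k),\qquad g(x^k)+H(x^k)d^k+v^k=\nu^k,\qquad|\nu^k|_{x^k}^*\le\delta_4\lambda_k.\tag{6}$$

The next iterate is $x^{k+1}:=x^k+\alpha_kd^k$, where $\alpha_k\in(0,1]$. The *full step* is $\alpha_k=1$, and the *damped step* is

$$\alpha_k=\frac{1-\delta_4}{a\,\big(a+(1-\delta_4)\lambda_k\big)}.\tag{7}$$

In the proofs we drop the index $k$ and write $g$, $H$, $|\cdot|$ for the oracle data and the norm at $x=x^k$. A subscript $+$ marks the same objects at iteration $k+1$.

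### 3.2 iPNA with a global oracle: Global convergence

**Theorem 1.** *Let $f$ have a $(\delta_0,\delta_1)$-global inexact oracle. Run iPNA with the stepsize (7), and put $t_k:=(1-\delta_4)\lambda_k/a$.*

*(a) The iterates stay in $\operatorname{dom}F$, and $F(x^{k+1})\le F(x^k)-\omega(t_k)+\delta_1$. Hence*

$$\min_{0\le i\le k}\omega(t_i)\le\frac1{k+1}\sum_{i=0}^k\omega(t_i)\le\frac{F(x^0)-F^\star}{k+1}+\delta_1.\tag{8}$$

*(b) Let $\varepsilon>0$ and $\hat\varepsilon:=\omega\big((1-\delta_4)\varepsilon/a\big)$. If $\delta_1\le\hat\varepsilon/2$ and $k+1\ge2(F(x^0)-F^\star)/\hat\varepsilon$, then $\min_{0\le i\le k}\lambda_i\le\varepsilon$.*

*(c) Let $\delta_1\le1$, and let $k$ be any index with $\lambda_k\le1/(4a)$. Then $\partial f(z^k)\ne\emptyset$. For every $\xi\in\partial f(z^k)$, the vector $\xi+v^k\in\partial F(z^k)$ satisfies*

$$|\xi+v^k|_{x^k}^*\le(1+\delta_4+4a^2)\lambda_k+5a\sqrt{\delta_1}\le18\lambda_k+10\sqrt{\delta_1}.\tag{9}$$

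*(d) If in addition $H(x^k)\preceq L\,\mathbb I$, then $\|\xi+v^k\|_2\le\sqrt L\,\big(18\lambda_k+10\sqrt{\delta_1}\big)$.*

*In particular, the residuals in (c) and (d) are $\mathcal O(\varepsilon)$ when $\lambda_k=\mathcal O(\varepsilon)$ and $\delta_1=\mathcal O(\varepsilon^2)$.*

*Proof.* Subtract the lower bound in (4) at $w$ from the upper bound at $u$. Since $\omega\ge0$,

$$f(x+u)-f(x+w)\le\langle g,u-w\rangle+\omega_*(a|u|)+\delta_1\qquad\text{if }|u|,|w|<1/a.\tag{10}$$

(a) By (7), $\tau:=a\alpha\lambda=t/(1+t)<1$, so (10) applies with $w=0$ and $u=\alpha d$. Convexity gives $R(x_+)-R(x)\le\alpha(R(z)-R(x))\le\alpha\langle v,d\rangle$, and (6) gives $\langle g+v,d\rangle\le-(1-\delta_4)\lambda^2$. Therefore, by (2),

$$F(x_+)-F(x)\le-\alpha(1-\delta_4)\lambda^2+\omega_*(\tau)+\delta_1=-t\tau+\omega_*(\tau)+\delta_1=-\omega(t)+\delta_1.$$

Summing over the iterations proves (8).

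(b) The right-hand side of (8) is at most $\hat\varepsilon$, and $\omega$ is strictly increasing.

(c) Since $a\lambda<1$, the point $z$ is interior to $\operatorname{dom}f$, so $\partial f(z)\neq\emptyset$. Let $r>0$ satisfy $a\lambda\le r\le\frac14$, and let $|h|=r/a$. Apply (10) with $w=d$ and $u=d+h$. As $a|u|\le2r\le\frac12$, (2) gives

$$\langle\xi-g,h\rangle\le f(z+h)-f(z)-\langle g,h\rangle\le4r^2+\delta_1.$$

Maximize over $h$ and take $r=\max\{a\lambda,\sqrt{\delta_1}/4\}$, or let $r\downarrow0$ if this number is zero. We obtain

$$|\xi-g|^*\le a\,(4r+\delta_1/r)\le4a^2\lambda+5a\sqrt{\delta_1}.$$

By (6), $|g+v|^*\le(1+\delta_4)\lambda$. Adding the two bounds proves (9).

(d) If $H\preceq L\,\mathbb I$, then $\|\cdot\|_2\le\sqrt L\,|\cdot|^*$. ∎

**Remark 1 (Adaptive accuracies).** The descent inequality and (9) each concern one iteration, so the accuracies may depend on $k$. Suppose that $\delta_0^k\in[0,1]$, $\sup_k\delta_4^k<1$, and $\sum_k\delta_1^k<\infty$. Then $\sum_k\omega(t_k)<\infty$, so $\lambda_k\to0$ and the residual in (9) tends to zero. This is [7, Theorem 2].

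### 3.3 iPNA with a local oracle: Local convergence

In this subsection $f$ is self-concordant and has a local inexact oracle on a set $\mathcal X$ that contains the iterates.

**Theorem 2.** *Let $\alpha_k\in(0,1]$ satisfy $\delta_3+\alpha_k\lambda_k<1$, and define*

$$\kappa:=\frac1{(1-\delta_3)(1-\delta_3-\alpha_k\lambda_k)}.$$

*Then*

$$(1-\delta_4)\lambda_{k+1}\le(1+\kappa)\delta_2+\kappa\big[\delta_4+(\kappa-1)\alpha_k+(1-\alpha_k)\big]\lambda_k.\tag{11}$$

*Proof.* Split $d$ into the part taken, $s:=\alpha d$, and the remainder $u:=(1-\alpha)d$. Put $\beta:=1-\delta_3$.

*Step 1: The Hessian along the step.* Since $1+\delta_3\le1/\beta$, (5) gives $\beta^2H\preceq\nabla^2f(x)\preceq\beta^{-2}H$, and likewise at $x_+$. For $\theta\in[0,1]$, we can thus apply (3) to the displacement $\theta s$, with $r\le\theta\alpha\lambda/\beta<1$. This gives

$$m_\theta^2\,H\preceq\nabla^2f(x+\theta s)\preceq m_\theta^{-2}\,H,\qquad m_\theta:=\beta-\theta\alpha\lambda.$$

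Both $1/(\beta m_1)$ and $\int_0^1m_\theta^{-2}\,d\theta$ equal $\kappa$. Taking $\theta=1$, we get

$$\kappa^{-2}H\preceq H_+\preceq\kappa^2H.\tag{12}$$

Since $1-m_\theta^2\le m_\theta^{-2}-1$, we also have $|(\nabla^2f(x+\theta s)-H)s|^*\le(m_\theta^{-2}-1)|s|$. Integrating over $\theta$, we get

$$|\nabla f(x_+)-\nabla f(x)-Hs|^*\le(\kappa-1)\alpha\lambda.\tag{13}$$

*Step 2: The errors.* Subtracting the equations (6) at the two iterations gives $v_+-v=w+Hu-H_+d_+$, where

$$w:=\big[\nu_++\nabla f(x_+)-g_+\big]-\big[\nu+(\nabla f(x)-g)+(\nabla f(x_+)-\nabla f(x)-Hs)\big].$$

By (12), $|\cdot|_+^*\le\kappa|\cdot|^*$. We use this on the second bracket and apply (5), (6), and (13):

$$|w|_+^*\le\delta_4\lambda_++\delta_2+\kappa\big[\delta_4\lambda+\delta_2+(\kappa-1)\alpha\lambda\big].\tag{14}$$

*Step 3: Monotonicity.* The pairings and weighted norms do not depend on the choice of linear coordinates. We may therefore assume that $H_+=\mathbb I$ and $H=\operatorname{diag}(\mu_i^2)$, with $\mu_i\in[1/\kappa,\kappa]$ by (12).

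Put $q:=w+Hu$. Then $v_+-v=q-d_+$ and $z_+-z=d_+-u$, so the monotonicity of $\partial R$ reads $\langle d_+-q,\,d_+-u\rangle\le0$. Equivalently, $d_+$ lies in the ball with center $(q+u)/2$ and radius $\|q-u\|_2/2$. Hence

$$\lambda_+\le\tfrac12\|q+u\|_2+\tfrac12\|q-u\|_2\le\|w\|_2+\tfrac12\|(H+\mathbb I)u\|_2+\tfrac12\|(H-\mathbb I)u\|_2.$$

The $i$-th entry of $(H\pm\mathbb I)u$ is $(\mu_i\pm1/\mu_i)\,\mu_iu_i$, so $\|(H\pm\mathbb I)u\|_2\le(\kappa\pm1/\kappa)|u|$. Consequently,

$$\lambda_+\le|w|_+^*+\kappa(1-\alpha)\lambda.$$

Inserting (14) proves (11). ∎

**Corollary 1.** *Let $\delta_3,\delta_4\le\delta\le\frac1{100}$.*

*(a) For the full step and $\lambda_k\le\frac1{20}$,*

$$\lambda_{k+1}\le1.2\,\lambda_k^2+3.3\,\delta\lambda_k+2.1\,\delta_2.\tag{15}$$

*(b) For the damped step with $\delta_0\le\delta$ and $\lambda_k\le\frac1{10}$,*

$$\lambda_{k+1}\le2.5\,\lambda_k^2+7\,\delta\lambda_k+2.2\,\delta_2.\tag{16}$$

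*If $\lambda_k\le\frac1{20}$, the coefficient $2.2$ can be replaced by $2.1$.*

*Proof.* Let $K:=\kappa/0.99$. The identity $\kappa=\beta^{-2}+\kappa\alpha\lambda/\beta$ gives $\kappa-1\le2.031\,\delta+K\lambda$. Thus (11) yields

$$\lambda_+\le(1.011+K)\,\delta_2+K\big[3.031\,\delta+K\lambda+(1-\alpha)\big]\lambda.$$

Here $K\le1.086$ if $\lambda\le\frac1{20}$, and $K\le1.147$ if $\lambda\le\frac1{10}$. For (a), put $\alpha=1$. For (b), use $\alpha\ge\frac{1-\delta}{(1+\delta)^2(1+\lambda)}\ge1-3\delta-\lambda$. ∎

The iteration counts now follow by scalar arithmetic, given in Appendix A.

**Corollary 2.** *Let $0<\varepsilon<\frac1{20}$, $\ell:=\ln(1/\varepsilon)$, and $\delta_3,\delta_4\le\delta\le\frac1{100}$. For the damped step, assume also $\delta_0\le\delta$. Under the conditions of any row below, $\lambda_k\le\varepsilon$ for all $k\ge N$.*

| Row | Step | $\lambda_0\le$ | $\delta\le$ | $\delta_2\le$ | $N$ |
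|---|---|---|---|---|---|
| 1 | full | $1/20$ | $1/100$ | $5\varepsilon/24$ | $\lfloor9\ell/20\rfloor$ |
| 2 | full | $1/20$ | $\sqrt\varepsilon/40$ | $5\varepsilon/24$ | $\lfloor\log_2\ell\rfloor$ |
| 3 | damped | $1/10$ | $1/100$ | $5\varepsilon/32$ | $\lfloor\ell\rfloor$ |
| 4 | damped | $1/10$ | $\sqrt\varepsilon/40$ | $\varepsilon/14$ | $\lfloor\log_2\ell\rfloor+1$ |
| 5 | damped, $\varepsilon\le1/125$ | $1/10$ | $\sqrt\varepsilon/4$ | $5\varepsilon/32$ | $\lfloor\log_{3/2}\ell\rfloor$ |

### 3.4 Relationship to earlier results

**(a) Exact methods.** When all errors vanish, (11) gives

$$\lambda_{k+1}\le\Big(\frac{\lambda_k}{1-\lambda_k}\Big)^2\ \text{ for }\alpha_k=1,\ \lambda_k<1,\qquad\quad\lambda_{k+1}\le2\lambda_k^2\ \text{ for }\alpha_k=\frac1{1+\lambda_k}.$$

These are the classical bounds for $R=0$ [4, Section 4.1.5], so the nonsmooth term causes no loss. The first is already known for (1); see [2, 3]. The second sharpens the bound $2\lambda_k^2/(1-2\lambda_k-\lambda_k^2)$ of [8].

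**(b) The estimates of [7].** Theorem 1 contains [7, Theorem 1], whose proof has $8a$ where (9) has $5a$. Inequality (15) is the recursion of [7, Theorem 3]. Corollary 1(b) improves the coefficients $(4.1,\,12.5,\,2.1)$ of [7, Theorem 4] to $(2.5,\,7,\,2.1)$. The residual bounds that close those two theorems follow from (9), whose proof uses the oracle only at $x^k$ and does not involve the stepsize.

**(c) The local iteration counts of [7].** As in the proof of [7, Theorem 4], we read its tolerances for $\delta_3,\delta_4$ as bounds on $\delta=\delta_0$. Since $b^\ell=\varepsilon^{\ln(1/b)}$, each implication below needs checking only at the upper end of the range of $\varepsilon$.

- Theorems 3(a) and 4(a) of [7] are rows 1 and 3.
- Theorem 3(b) assumes $\delta\le\frac1{200}(\frac35)^\ell$ and $\delta_2\le\frac35(\frac15)^\ell$. These imply the conditions of row 2, which improves the stated count $\lfloor\log_{3/2}\ell\rfloor$.
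- Theorem 3(c) assumes $\delta\le\frac1{10}(\frac7{20})^\ell$ and $\delta_2\le28(\frac3{25})^\ell$. Row 2 gives the stated count when $\varepsilon\le\frac1{80}$. Example 1 shows that some restriction on $\varepsilon$ is necessary.
- Theorem 4(b) assumes $\delta\le\frac14(\frac35)^\ell$ and $\delta_2\le\frac{37}{20}(\frac{11}{50})^\ell$. Row 5 gives the stated count when $\varepsilon\le\frac1{125}$. For larger $\varepsilon$ we neither prove nor refute it.
- Theorem 4(c) assumes $\delta\le\frac1{10}(\frac{19}{50})^\ell$ and $\delta_2\le\frac15(\frac{13}{50})^\ell$. These imply the conditions of row 4, which uses one more iteration than stated. Example 2 shows that this iteration is necessary.

**Example 1.** Take $f(x)=x^2/2$ on $\mathbb R$, $R=0$, $\tilde f=f-0.03$, $g(x)=x+0.03\operatorname{sign}(x)$, and $H=1$. This is a local oracle with $(\delta_0,\delta_1,\delta_2,\delta_3)=(0,\,0.06,\,0.03,\,0)$. It meets the tolerances of [7, Theorem 3(c)] for $\varepsilon=0.04$, because then $28(\frac3{25})^\ell>0.03$. From $x^0=0.02$, full steps with $\delta_4=0$ give $\lambda_0=0.05$ and $x^k=(-1)^k\,0.03$ for $k\ge1$. Hence $\lambda_k=0.06>\varepsilon$ for every $k\ge1$.

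**Example 2.** Take $f(x)=x-\ln x$ and $R=0$, with no errors. For $x^k<1$ we have $\lambda_k=1-x^k$, and the damped step gives $x^{k+1}=1-2\lambda_k^2/(1+\lambda_k)$. Start from $x^0=0.9$, which [7, Theorem 4] allows. Then $\lambda_0=\frac1{10}$, $\lambda_1=\frac1{55}$, and $\lambda_2=\frac1{1540}$. For $\varepsilon=\frac1{2000}$ we have $\lfloor\log_2\ell\rfloor=2$, yet $\lambda_2>\varepsilon$.

## Appendix A. The Proof of Corollary 2: Iteration Counts

**Rows 1 and 3.** Recursions (15) and (16) give $\lambda_{k+1}\le0.1\lambda_k+\frac7{16}\varepsilon$ and $\lambda_{k+1}\le0.32\lambda_k+\frac{11}{32}\varepsilon$, respectively. Each preserves the bound assumed on $\lambda_0$. Iterating, we get

$$\lambda_k\le\tfrac1{20}\,10^{-k}+\tfrac12\varepsilon\qquad\text{and}\qquad\lambda_k\le\tfrac1{10}\,e^{-k}+0.51\,\varepsilon.$$

These are at most $\varepsilon$ for $k>\frac9{20}\ell-1$ and $k>\ell-1$, respectively.

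**Rows 2, 4, and 5.** Let $\sigma>1$, $c\ge1$, $\gamma>0$, and $\Lambda\ge\max\{\varepsilon,\lambda_0\}$ satisfy $c^{1/(\sigma-1)}\Lambda\le e^{-\gamma}$. Suppose that

$$\lambda_{j+1}\le M_j:=\max\{\varepsilon,\,c\lambda_j^\sigma\}\qquad\text{whenever }\lambda_j\le\Lambda.$$

The sequence $b_0:=\Lambda$, $b_{j+1}:=cb_j^\sigma$ is decreasing, and $c\varepsilon^\sigma\le\varepsilon$. By induction,

$$\lambda_j\le\max\{\varepsilon,b_j\}\le\max\{\varepsilon,\exp(-\gamma\sigma^j)\}.$$

So $\lambda_j\le\varepsilon$ as soon as $\gamma\sigma^j\ge\ell$. It remains to choose the parameters. For $\sigma=2$ we use $\sqrt\varepsilon\,\lambda_j\le M_j/\sqrt c$.

*Row 2.* Take $(\sigma,c,\Lambda,\gamma)=(2,\,2.5,\,\frac1{20},\,2)$. Then $\gamma\sigma^N>\ell$, and (15) gives

$$\frac{\lambda_{j+1}}{M_j}\le\frac{1.2}{c}+\frac{3.3}{40\sqrt c}+\frac7{16}<1.$$

*Row 4.* Take $(\sigma,c,\Lambda,\gamma)=(2,\,3.5,\,\frac1{10},\,1)$. Then $\gamma\sigma^N>\ell$, and (16) gives

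$$\frac{\lambda_{j+1}}{M_j}\le\frac{2.5}{c}+\frac{7}{40\sqrt c}+\frac{2.2}{14}<1.$$

*Row 5.* Two applications of (16) give $\lambda_1\le0.035$ and $\lambda_2\le0.01$. Restart the index at $2$ and take $(\sigma,c,\Lambda,\gamma)=(\frac32,\,1.6,\,\frac1{100},\,\frac{27}8)$. Then $N\ge3$ and $\gamma\sigma^{N-2}>\ell$. The two bounds on $\delta$ imply $7\delta\le7(\frac1{100})^{1/3}(\frac{\sqrt\varepsilon}4)^{2/3}\le0.6\,\varepsilon^{1/3}$. Since $\varepsilon^{1/3}\lambda_j\le M_j/c^{2/3}$, (16) gives

$$\frac{\lambda_{j+1}}{M_j}\le\frac{0.25}{c}+\frac{0.6}{c^{2/3}}+\frac{11}{32}<1.\qquad∎$$
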